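# A Short Self-Contained Proof for the $h$-Hop Independently Submodular Maximization Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $h$-hop independently submodular maximization problem asks for $K$ connected nodes of an undirected graph that maximize a monotone, integer-valued submodular function which is additive on sets at least $h$ hops apart. Xu *et al.* gave a $\frac{1-1/e}{2h+3}$-approximation algorithm for $h\ge2$ and $\sqrt K\ge 2h+3$, using an elaborate tree decomposition and a 2-approximation algorithm for the quota Steiner tree problem. We prove their theorem with a different algorithm that needs neither. A short induction yields an order of visiting nodes in which every edge is paid for by rewards collected earlier, and the solution consists of the first $K$ nodes visited. The proof invokes no earlier result. It gives the better ratio $\frac{1-1/e}{2h+1}$ for all $h\ge1$ and all $K$, with a smaller running time bound.**

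***Index Terms*— Submodular function maximization, connectivity constraint, UAV networks, prize-collecting walks, approximation algorithms.**

## I. Introduction

Suppose that $K$ unmanned aerial vehicles (UAVs) are to act as base stations over a disaster area. They should serve many users, and they must form a connected network in order to relay data. The number of served users is a submodular function of the chosen locations. It is also local, since two groups of UAVs that are many hops apart share no user. Placing connected sensors and choosing a connected dominating set under a budget have the same two features.

Xu *et al.* [1] captured these features in the *$h$-hop independently submodular maximization problem*. Their main theorem is that, for $h\ge2$ and under their standing assumption $\sqrt K\ge2h+3$, the problem has a $\frac{1-1/e}{2h+3}$-approximation algorithm with running time $O(n^3T_c+n^4\log n\log f(V))$. Here $f$ is the objective, $V$ is the node set, $n=|V|$, and $T_c$ is the time to evaluate $f$. Wang *et al.* [2] later obtained the ratio $\frac{1-1/e}{2h+2}$ with another graph decomposition.

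The proof in [1] replaces $f$ by additive profits, in $n$ different ways, and finds a profitable tree with about $hK$ nodes near an optimal solution. Most of the effort then goes into cutting this tree into $2h+3$ subtrees of at most $K/2$ nodes. The size is $K/2$ because the solution is computed by a 2-approximation algorithm for the quota Steiner tree (QST) problem [4], [5], which is itself a substantial primal-dual result. We show that both the cutting and the QST algorithm can be dispensed with.

### A. Main Contributions

(i) We give a complete proof of the theorem of [1] in three short lemmas. It uses one profit assignment, no decomposition, and no cited result. The algorithm that witnesses the theorem is different from the one in [1].

(ii) The same proof gives more. The ratio is $\frac{1-1/e}{2h+1}$ for every $h\ge1$ and $1\le K\le n$, and the running time is $O(n^2T_c+n^3\log(f(V)+2))$.

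Two ingredients are adapted from earlier work: the greedy profits of Khuller *et al.* [3] and the reduction steps of Dezfuli *et al.* [6]. Our addition is the invariant that every edge is paid for *in advance*, which makes it safe to stop after $K$ nodes.

Section II gives the definitions, Section III the algorithm, and Section IV the proof. Section V treats UAV networks, Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

### A. Network Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Let $f:2^V\to\mathbb Z^{\ge0}$ satisfy $f(\emptyset)=0$ and the following conditions, where $h\ge1$ is a given integer.

(i) *Monotonicity:* $f(A)\le f(B)$ whenever $A\subseteq B$.

(ii) *Submodularity:* $f(A\cup\{v\})-f(A)\ge f(B\cup\{v\})-f(B)$ whenever $A\subseteq B$ and $v\notin B$.

(iii) *$h$-hop independence:* $f(A\cup B)=f(A)+f(B)$ whenever every node of $A$ is at least $h$ hops from every node of $B$.

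Such a function is called *$h$-hop independently submodular*. One evaluation of $f$ takes time at most $T_c$, and an arithmetic operation takes unit time.

### B. Problem Definition

Given $G$, $f$, $h$, and an integer $K$ with $1\le K\le n$, the problem is to maximize $f(S)$ over the sets $S$ of $K$ nodes for which the induced subgraph $G[S]$ is connected. We fix an optimal set $S^*$ and write $OPT=f(S^*)$.

### C. Walks and Explorations

An *instance* $I=(X,w,c)$ consists of a nonempty finite set $X$ of nodes, a reward $w(v)\in\mathbb Z^{\ge0}$ for each node, and a cost $c(u,v)=c(v,u)\in\mathbb Z^{\ge0}\cup\{\infty\}$ for each pair of distinct nodes. The triangle inequality is not assumed. For a function on nodes, such as $w$, we write $w(A)=\sum_{v\in A}w(v)$.

A *walk* with $m\ge0$ steps is a sequence $x_0,\dots,x_m$ of nodes in which consecutive nodes are distinct and have finite cost. Nodes may recur. Its *gain* is

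$$w(\{x_0,\dots,x_m\})-\sum_{i=1}^m c(x_{i-1},x_i).$$

Let $g(I)$ be the largest gain of a walk. One-node walks show that $g(I)\ge0$.

An *exploration* starts at a node of its choice, with that node's reward as its *balance*, and then makes a sequence of moves. A *move* $u\to v$ goes from *any* visited node $u$ to an unvisited node $v$. It first pays $c(u,v)$ and then collects $w(v)$. **The balance must never be negative.**

Thus a walk may run into debt but must pay for retracing its steps. An exploration may branch for free but must pay in advance.

## III. Approximation Algorithm

### A. Basic Idea

We replace $f$ by additive profits and show that some walk of at most $2hK$ steps in $G$ has profit at least $(1-1/e)OPT$. We then charge a price $q$ for each edge and compute an exploration whose final balance is at least the gain of every walk.

If the exploration goes beyond $K$ nodes, its first $K$ nodes have paid for $K$ edges, so they are profitable. If it does not, we keep all of it, and it is profitable because it competes with the walk. Binary search finds a suitable $q$.

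### B. Approximation Algorithm

We order the nodes greedily. Let $A_0=\emptyset$. For $i=1,\dots,n$, choose $v_i\notin A_{i-1}$ to maximize $f(A_{i-1}\cup\{v_i\})$, and set

$$A_i=A_{i-1}\cup\{v_i\},\qquad p(v_i)=f(A_i)-f(A_{i-1}).\tag{1}$$

The *profits* $p(v)$ are nonnegative integers, and $p(A_i)=f(A_i)$ for every $i$.

Explorations are computed by removing one node at a time.

---

**Algorithm 1** $\mathrm{Explore}(I)$, where $I=(X,w,c)$

1. If $|X|=1$, return the exploration that visits the only node.
2. *Subtract.* Let $\epsilon$ be the smallest of all rewards and costs. Subtract $\epsilon$ from every reward and every cost, obtaining $I_1=(X,w_1,c_1)$. Some reward or cost is now zero.
3. *Choose a node $z$.* **Case (i):** if some cost is zero, choose $b$ and $z$ with $c_1(b,z)=0$. **Case (ii):** otherwise, choose $z$ with $w_1(z)=0$.
4. *Remove $z$.* Form $I_2=(X\setminus\{z\},w_2,c_2)$ with
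$$c_2(u,v)=\min\{c_1(u,v),\ c_1(u,z)+c_1(z,v)\}.$$
The rewards $w_2$ equal $w_1$, except that $w_2(b)=w_1(b)+w_1(z)$ in Case (i).
5. *Replay.* Run through the exploration $R'=\mathrm{Explore}(I_2)$ with the two changes below, and return the result $R$.
   - Replace each move $u\to v$ having $c_2(u,v)<c_1(u,v)$ by $u\to z$ and $z\to v$. Omit $u\to z$ if $z$ is already visited.
   - In Case (i), as soon as $b$ is visited (possibly as the start), insert the move $b\to z$ unless $z$ is already visited.

---

For an integer $q\ge1$, let $I^{(q)}$ be the instance on $V$ with

$$w(v)=(2h+1)K\,p(v),\qquad c(u,v)=\begin{cases}q,&(u,v)\in E,\\ \infty,&\text{otherwise.}\end{cases}\tag{2}$$

Let $S_q$ be the set of the first $K$ nodes visited by $\mathrm{Explore}(I^{(q)})$, or of all visited nodes if there are fewer than $K$.

---

**Algorithm 2** Approximation algorithm

1. Compute the profits by (1).
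2. Let $lb\leftarrow0$ and $ub\leftarrow f(V)+1$, and let $S$ consist of any one node.
3. While $lb+1<ub$, let $q\leftarrow\lfloor(lb+ub)/2\rfloor$ and compute $S_q$. If $(2h+1)p(S_q)\ge q$, set $lb\leftarrow q$ and $S\leftarrow S_q$. Otherwise set $ub\leftarrow q$.
4. While $|S|<K$, add to $S$ an outside node adjacent to $S$. Return $S$.

---

## IV. Analysis of the Approximation Algorithm

**Proof roadmap:** Lemma 1 finds a short profitable walk. Lemma 2 shows that Algorithm 1 does as well as every walk. Lemma 3 combines the two to bound the profit of $S_q$, and Theorem 1 follows.

### A. The Existence of a Short Profitable Walk

Part (b) below is the neighborhood argument of [3] and [1], with a walk in place of a tree.

*Lemma 1:* (a) $p(S)\le f(S)$ for every $S\subseteq V$.

(b) $G$ has a walk with at most $2hK$ steps whose node set $W$ satisfies $p(W)\ge(1-1/e)OPT$.

*Proof:* (a) For $v_i\in S$, submodularity gives $p(v_i)\le f(S\cap A_i)-f(S\cap A_{i-1})$. Over all $v_i\in S$, the right-hand sides sum to $f(S)$.

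(b) Let $N$ be the set of nodes within $h-1$ hops of $S^*$. It contains $S^*$, so $|N|\ge K$. Let $D_j$ consist of the first $j$ nodes of $N$ in the greedy order.

Fix $0\le j<K$, and let $d$ be the $(j+1)$th node of $N$. Let $A$ be the set of all nodes preceding $d$ in the greedy order, and let $F=A\setminus N$. Then $A$ is the disjoint union of $D_j$ and $F$, and every node of $F$ is at least $h$ hops from $S^*$. Hence

$$\begin{aligned}
K\,p(d)&\ge\sum_{v\in S^*}\big(f(A\cup\{v\})-f(A)\big)&&\text{by the greedy choice}\\
&\ge f(A\cup S^*)-f(A)&&\text{by submodularity}\\
&\ge f(F\cup S^*)-p(A)&&\text{by monotonicity and }f(A)=p(A)\\
&=OPT+f(F)-p(F)-p(D_j)&&\text{by $h$-hop independence}\\
&\ge OPT-p(D_j)&&\text{by (a).}
\end{aligned}$$

Therefore $OPT-p(D_{j+1})\le(1-1/K)(OPT-p(D_j))$. Applying this $K$ times gives $p(D_K)\ge(1-1/e)OPT$.

Now walk around a spanning tree of $G[S^*]$, in $2(K-1)$ steps. For each node of $D_K$, insert a round trip to it from a nearest node of $S^*$, in at most $2(h-1)$ steps. The resulting walk visits all of $D_K$ and has at most $2(K-1)+2K(h-1)<2hK$ steps. □

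### B. An Exploration as Good as Every Walk

*Lemma 2:* For every instance $I$, Algorithm 1 returns an exploration whose final balance is at least $g(I)$.

*Proof:* We use induction on $|X|$. The case $|X|=1$ is immediate. Otherwise, we follow a walk from $I$ to $I_2$, and then the exploration from $I_2$ back to $I$.

*From $I$ to $I_1$.* A walk with $m$ steps visits at most $m+1$ nodes. The subtraction lowers its reward by at most $(m+1)\epsilon$ and its cost by exactly $m\epsilon$. So $g(I_1)\ge g(I)-\epsilon$.

*From $I_1$ to $I_2$.* Take a best walk of $I_1$. In Case (i), replace each occurrence of $z$ by $z,b,z$, which costs nothing. Transferring the reward of $z$ to $b$ then does not lower the gain. In both cases $z$ now has no reward, so we delete all its occurrences and merge equal consecutive nodes. A passage $u,z,v$ either disappears, if $u=v$, or becomes one step of cost $c_2(u,v)\le c_1(u,z)+c_1(z,v)$. No other step becomes more expensive, so we obtain a walk of $I_2$ with at least the same gain. (If nothing remains, the walk was the single node $z$, of gain $0\le g(I_2)$.) So $g(I_2)\ge g(I_1)$.

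*From $I_2$ to $I_1$.* By induction, $R'$ is an exploration of $I_2$ with final balance at least $g(I_2)$. The moves of $R$ that replay a move $u\to v$ of $R'$ cost at most $c_2(u,v)$ in total in $I_1$. After replaying the start or any move, $R$ has visited every node that $R'$ has, and in Case (i) it has visited $z$ if it has visited $b$. At each such point, $R$ has therefore collected at least as much as $R'$ and paid no more, so it can afford to replay the next move. Thus $R$ is an exploration of $I_1$ with final balance at least $g(I_2)$.

*From $I_1$ to $I$.* Just after its $j$th payment, $R$ has collected $j$ rewards and paid $j$ costs. Adding $\epsilon$ back to each of them leaves this balance unchanged, so $R$ is also an exploration of $I$. At the end, the rewards outnumber the payments by one, so the final balance rises by $\epsilon$. It is therefore at least

$$g(I_2)+\epsilon\ \ge\ g(I_1)+\epsilon\ \ge\ g(I).\qquad\square$$

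### C. Analysis of the Approximation Ratio

*Lemma 3:* Let $W$ be as in Lemma 1. For every integer $q\ge1$, the graph $G[S_q]$ is connected. If $q\le p(W)$, then $(2h+1)p(S_q)\ge q$.

*Proof:* An exploration cannot pay an infinite cost. So each move in $I^{(q)}$ follows an edge of $G$ from a visited node and costs $q$. In particular, $G[S_q]$ is connected.

Let $q\le p(W)$. By (2), it suffices to show that $w(S_q)\ge Kq$.

If more than $K$ nodes are visited, then the first $K$ moves were paid for by the rewards of the first $K$ nodes, so $w(S_q)\ge Kq$.

Otherwise $S_q$ contains every visited node, so $w(S_q)$ is at least the final balance. By Lemma 2, this is at least the gain of the walk of Lemma 1. Hence

$$w(S_q)\ \ge\ (2h+1)K\,p(W)-2hKq\ \ge\ Kq.\qquad\square$$

*Theorem 1:* Let $G=(V,E)$ be a connected undirected graph with $n$ nodes, let $h\ge1$ and $1\le K\le n$ be integers, and let $f:2^V\to\mathbb Z^{\ge0}$ be $h$-hop independently submodular. Algorithm 2 returns a set $S$ of $K$ nodes such that $G[S]$ is connected and

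$$f(S)\ \ge\ \frac{1-1/e}{2h+1}\,OPT.$$

Its running time is $O(n^2T_c+n^3\log(f(V)+2))$.

*Proof:* The binary search maintains

$$(2h+1)p(S)\ge lb\qquad\text{and}\qquad ub>p(W).$$

Both hold initially, since $p(W)\le p(V)=f(V)$. The first is preserved by the test in Step 3. The second is preserved because, by Lemma 3, the test fails only when $q>p(W)$.

The search ends with $ub=lb+1$, and $p(W)$ is an integer, so $lb\ge p(W)$. At this point $S$ has at most $K$ nodes and is connected, by Lemma 3. Step 4 can extend it to $K$ nodes because $G$ is connected, and this does not lower $p(S)$. By Lemma 1,

$$f(S)\ \ge\ p(S)\ \ge\ \frac{p(W)}{2h+1}\ \ge\ \frac{1-1/e}{2h+1}\,OPT.$$

The profits require $O(n^2)$ evaluations of $f$. Algorithm 1 has $n$ levels of recursion, each taking $O(n^2)$ operations, and it is called $O(\log(f(V)+2))$ times. Each level at most doubles the largest finite reward or cost, so all numbers have polynomial length. □

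Since $2h+1<2h+3$ and the time bound is within that of [1], Theorem 1 implies the ratio and running time asserted in the main theorem of [1].

## V. Application in UAV Networks

We use the model of [1]. The candidate locations form a rectangular grid of spacing $\delta$ at a fixed altitude. Two locations are adjacent if they are within distance $R_0$, a positive integer multiple of $\delta$. A UAV serves all users within horizontal distance $r\le R_0$, and $f(S)$ is the number of users served from $S$. The task is to maximize $f$ over connected sets of $K$ locations.

*Corollary 1:* In this model, Algorithm 2 with $h=4$ has approximation ratio $\frac{1-1/e}{9}$.

*Proof:* As a coverage function, $f$ is monotone and submodular. Two locations that serve a common user are within distance $2R_0$. A shortest path between them along grid lines thus has length at most $2\sqrt2R_0<3R_0$. It splits at grid points into at most three pieces of length at most $R_0$, so the locations are within three hops. Sets at least four hops apart therefore serve disjoint sets of users, and Theorem 1 applies. □

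The corresponding ratio in [1] is $\frac{1-1/e}{11}$.

## VI. Related Work

Khuller *et al.* [3] introduced greedy profits for the budgeted connected dominating set problem. They combined them with the QST algorithm and a tree decomposition to obtain the ratio $\frac{1-1/e}{12}$. The scheme was refined by Lamprou *et al.* [11], applied to sensor coverage by Huang *et al.* [12], and extended to general $h$ in [1]. The dominating set problem on a connected graph is a special case with $h=3$, for which Theorem 1 gives $\frac{1-1/e}{7}$. The recurrence in Lemma 1 is the classical one of Nemhauser *et al.* [8].

Wang *et al.* [2] obtained their ratio $\frac{1-1/e}{2h+2}$ from a new upper bound and a graph decomposition. For $h=2$ they give a ratio of at least $\frac{1-1/e}{5}$, which Theorem 1 matches but does not improve.

Without $h$-hop independence, Kuo *et al.* [13] and Xu *et al.* [14] gave ratios of order $1/\sqrt K$. Cervenjak *et al.* [15] gave $\Omega(\varepsilon^3/\rho^\varepsilon)$ for any fixed $\varepsilon\in(0,1]$, where $\rho$ is the radius of an optimal tree.

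The idea of comparing a computed tree with an optimal path is due to Chaudhuri *et al.* [7]. The work closest to Lemma 2 is that of Dezfuli *et al.* [6]. They find a rooted tree whose prize-collecting cost is at most that of any collection of rooted walks. Their recursion subtracts from rewards and arc costs, shortcuts nodes of zero reward, and contracts cycles of zero cost. Algorithm 1 is an unrooted, undirected adaptation of these steps.

Extracting a prescribed number of nodes from a prize-collecting tree also has precedents, in the picking routines of Garg [4], Paul *et al.* [10], and Breen *et al.* [9]. Those routines work with the laminar family of a primal-dual algorithm and a carefully chosen threshold parameter.

### A. Technical Novelties

The guarantee in [6] concerns the tree as a whole. A tree that is too large would still have to be cut, which loses a further factor. Lemma 2 also controls every initial segment. This is possible because we subtract the *same* amount from all rewards and all costs, so that it cancels whenever a payment is made.

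The single inequality $w(S_q)\ge Kq$ in Lemma 3 then does the work of the tree decomposition in [1], with its grouping of subtrees, its case analysis, and its count of the pieces. That count required the assumption $\sqrt K\ge2h+3$, which therefore disappears. The QST algorithm is replaced by Algorithm 1, whose entire analysis is Lemma 2.

## VII. Conclusion

We gave a self-contained proof that the $h$-hop independently submodular maximization problem has a $\frac{1-1/e}{2h+1}$-approximation algorithm, which implies the guarantee of Xu *et al.* [1]. The proof consists of a greedy bound, an induction that removes one node at a time, and the observation that nodes which have paid for $K$ edges must be profitable.
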